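\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lhat}{\widehat\lambda}
\newcommand{\lbar}{\overline\lambda}

\begin{document}
\title{The Price of a Destabilizing Change: Minimax Regret of Self-Tuning Regulation under Heavy-Tailed Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the disturbance tail governs the regret of self-tuning regulation when the plant changes at unknown times. Let $\rho$ be the largest spectral radius of a loop formed by one admissible plant and the ideal controller of another. If $\rho<1$, the minimax regret for $C$ changes over $T$ steps is $\Theta(C\log T)$, however heavy the finite-variance tail. If $\rho>1$, logarithmic regret is already impossible for Laplace noise, even with one change between two known plants. For a noise density $g$, the price of a change is $\rho^{2h}$ up to a power of $\log T$, where $h$ is the first integer with $g(\rho)g(\rho^2)\cdots g(\rho^h)\le1/T$. For Student noise with $\alpha$ degrees of freedom this has order $\exp\sqrt{8\log\rho\,\log T/(\alpha+1)}$. One controller attains this law without knowing the tail. For densities $e^{-|x|^\beta}$ with $0<\beta\le2$, we obtain the exact order $C(\log T)^{2/\beta}$. The upper bounds require no detection gap, open-loop stability, or exploration noise.
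\end{abstract}

\section{Introduction}

A self-tuning regulator learns the minimum-variance controller of an autoregressive plant with exogenous input (ARX) while operating it \citep{astrom}. For a fixed plant, its regret is logarithmic. This is known asymptotically under slightly more than two noise moments \citep{guo,liu}, and in finite time for bounded noise \citep{singh}. \citet{source} showed that the logarithmic rate persists under detectable abrupt changes, including changes that destabilize the loop. Their disturbances are bounded, and they leave heavy tails open. The stationary theory suggests that tails should affect only constants. We show that, for destabilizing changes, they determine the rate.

After such a change, the outputs climb a ladder of heights roughly $\rho,\rho^2,\rho^3,\dots$ Noise acting on an unchanged plant imitates the first $h$ rungs with probability roughly $g(\rho)\cdots g(\rho^h)$. While this is well above $1/T$, imitations outnumber the real change, and no controller can afford to react to them. The real instability therefore runs until the product falls to about $1/T$. Table~\ref{tab} shows the resulting rates.

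\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Noise & $-\log g(x)$ & $\rho<1$ & $\rho>1$\\
\midrule
Gaussian & $x^2$ & $\log T$ & $\log T$\\
Laplace & $|x|$ & $\log T$ & $(\log T)^2$\\
Weibull type, $0<\beta\le2$ & $|x|^\beta$ & $\log T$ & $(\log T)^{2/\beta}$\\
Lognormal type & $\log^2(1+|x|)$ & $\log T$ & $\exp\{2(3\log\rho\,\log T)^{1/3}\}$\\
Student, $\alpha>2$ & $(\alpha+1)\log(1+|x|)$ & $\log T$ & $\exp\sqrt{8\log\rho\,\log T/(\alpha+1)}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for a fixed number of changes. The second column omits bounded terms. The last two entries of the last column are exact up to a power of $\log T$, and all other rates up to constants.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A lower bound for every controller.} Theorem~\ref{thm:lower} shows that the ladder cost is incurred with probability arbitrarily close to one. Knowing both plants, having a large detection gap, and using arbitrary probing inputs do not remove it.
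\item \textbf{A matching detector that does not know the tail.} Theorem~\ref{thm:ladder} attains this cost up to a power of $\log T$, simultaneously for all tail profiles. It also gives regret $T^{o(1)}$ for every noise law with bounded density and finite variance.
\item \textbf{Exact orders.} Theorems~\ref{thm:stable} and~\ref{thm:energy} remove the logarithmic loss for stable mismatches and for Weibull-type tails. They hold in expectation with constant dwell time. Theorem~\ref{thm:minimax} collects the minimax laws.
\end{enumerate}

\subsection{Related Work}

The closest work is \citet{source}. We take from it the problem, the old-gain/new-plant matrix, the use of a fixed reference gain, and the comparison with a frozen-gain trajectory. \citet{gafni} obtain gap-free logarithmic regret for tracking a piecewise-constant mean in sub-Gaussian noise, where errors are not amplified by feedback. For unknown linear-quadratic systems, \citet{faradonbeh} allow heavy-tailed noise with a fixed plant, and \citet{luo} allow changing plants. The regret in both is polynomial in $T$.

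Our change of measure descends from \citet{lai}, and averaging over the change time is also used by \citet{garivier}. \citet{liang} find the first-order optimal detection delay when information grows nonlinearly after the change, and \citet{poor} studies exponential delay penalties. Those results concern stopping rules. A controller can also react partially and alter its own observations. Moreover, an exact regret order requires locating the delay to within a bounded number of steps.

Our learner combines fixed share \citep{herbster}, quadratic surrogate losses \citep{vanerven}, and the influence function of \citet{catoni}. Our recovery mode is a projection algorithm \citep{goodwin}. Convolution bounds for such algorithms are due to \citet{miller}, and we prove the version we need.

\section{MODEL AND SCOPE}

For known orders $p,q\ge1$ and zero initial history, the plant is
\[
y_{t+1}=\sum_{i=1}^pa_i(\theta_t)y_{t-i+1}+\sum_{j=1}^qb_j(\theta_t)u_{t-j+1}+w_{t+1},\qquad 0\le t<T,
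\]
where $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)$. Put $d=p+q-1$ and
\[
\psi_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})^\top,\qquad
\lambda(\theta)=-b_1^{-1}(a_1,\dots,a_p,b_2,\dots,b_q)^\top .
\]
Writing $\lambda_t=\lambda(\theta_t)$, the predictable output and the regret are
\[
v_{t+1}:=y_{t+1}-w_{t+1}=b_1(\theta_t)(u_t-\lambda_t^\top\psi_t),\qquad \Reg_T:=\sum_{t<T}v_{t+1}^2 .
\]
A controller chooses $u_t$ from the outputs so far and an independent random seed. The field $\F_t$ is generated by that seed and $w_1,\dots,w_t$. We impose no input bound, since the ideal input is in general unbounded when the noise is.

The regressor satisfies $\psi_{t+1}=S\psi_t+e_1y_{t+1}+fu_t$. Here $S$ shifts the two blocks, and $f=e_{p+1}$ if $q\ge2$ and $f=0$ otherwise. Under $u_t=\ell^\top\psi_t$,
\begin{equation}\label{eq:loop}
\psi_{t+1}=F_\ell\psi_t+e_1y_{t+1}=A(\ell,\theta_t)\psi_t+e_1w_{t+1},
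\end{equation}
where $F_\ell=S+f\ell^\top$ and $A(\ell,\theta)=F_\ell+b_1(\theta)e_1(\ell-\lambda(\theta))^\top$. Note that $e_1^\top F_\ell=0$.

\begin{assumption}[Plants]\label{ass:plant}
All $\theta_t$ lie in a known compact set $\Theta$ on which $0<b_{\min}\le b_1\le\overline b$. The set $\Lambda=\lambda(\Theta)$ has at least two points. For every $\ell\in\Lambda$, the matrix $F_\ell$ is Schur stable and $(F_\ell,e_1)$ is controllable.
\end{assumption}

Stability of $F_\ell$ is the minimum-phase condition. Controllability holds under the usual identifiability condition that $\sum a_iz^{i-1}$ and $\sum b_jz^{j-1}$ are coprime and $|a_p|+|b_q|>0$. It is automatic when $q=1$. The plants may be open-loop unstable. The \emph{mismatch radius} is
\[
\rho:=\max\{\text{spectral radius of }A(\ell,\theta):\ \ell\in\Lambda,\ \theta\in\Theta\}.
\]
For the two open-loop stable plants $(a_1,b_1)=(-0.2,0.2)$ and $(0.2,1)$ considered by \citet{source}, $\rho=1.2$.

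\begin{assumption}[Noise]\label{ass:noise}
The $w_t$ are i.i.d.\ with mean zero, variance at most $\sigma^2$, and a density $g\le\overline g$. The bounds $\sigma$ and $\overline g$ are known.
\end{assumption}

Both assumptions hold throughout. The noise has \emph{tail profile} $V$ if $V:[0,\infty)\to[0,\infty)$ is nondecreasing, $V(x)=O(1+x^2)$, and $g(x)e^{V(|x|)}$ is bounded above and away from zero. When $\rho>1$, define
\begin{equation}\label{eq:X}
h_T:=\min\Big\{h\ge1:\sum_{j=1}^hV(\rho^j)\ge\log T\Big\},\qquad X_T:=\rho^{h_T}.
\end{equation}

A \emph{schedule} in $\mathcal S(C,D)$ is a deterministic sequence $(\theta_t)$ with at most $C$ change times $\tau^{(1)}<\tau^{(2)}<\cdots$, where $\tau^{(c)}-\tau^{(c-1)}\ge D$ and $\tau^{(0)}=0$. Changes may be arbitrarily small.

We write $L=\log T$ and take $T$ sufficiently large. The letters $K$ and $\kappa$ denote large and small positive constants that may change between occurrences. They depend on $\Theta$ and the noise law, but not on $T$, $C$, or the schedule. For a tail profile, $\sigma^2\ge\kappa x^3e^{-V(x)}$, so
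\begin{equation}\label{eq:V}
V(x)\ge3\log x-K,\qquad h_T=O(\sqrt L).
\end{equation}
In particular, adding a bounded function to $V$ changes $h_T$ by $O(1)$.

\section{LEARN--HOLD--RESCUE}

Our controller, Learn--Hold--Rescue (LHR), starts a learning update only from a small regressor. It holds its gain fixed during large excursions unless an alarm has been raised. Time is divided into \emph{rounds}, and $H$ consecutive rounds form a \emph{batch}. Let $\mathcal B\supseteq\Lambda$ be a closed centered ball of radius $R\ge1$.

\paragraph{The reference gain.}
A learner supplies a gain $\lhat_k\in\mathcal B$ for round $k$. The reference $\lbar$ of a batch is a nearest point of $\Lambda$ to the average of the $\lhat_k$ over the preceding batch. The first reference is any point of $\Lambda$.

\paragraph{One round.}
Round $k$ starts at a time $t_k$ with $\norm{\psi_{t_k}}\le M$, where $t_1=0$.
\begin{enumerate}[leftmargin=1.5em]
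\item \textbf{Open.} Apply the gain $\lbar$ for $d$ steps. At time $s_k=t_k+d$, apply $\lhat_k$ and then update the learner.
\item \textbf{Check.} At each subsequent time $t$, end the round and set $t_{k+1}=t$ if $\norm{\psi_t}\le M$. Otherwise, evaluate the alarm rule, unless this batch already has an alarm.
\item \textbf{Hold.} If the batch has no alarm, apply $u_t=\lbar^\top\psi_t$ and return to step 2.
\item \textbf{Rescue.} If it has one, apply the following rule and return to step 2:
\begin{equation}\label{eq:rescue}
u_t=\ell_t^\top\psi_t,\qquad \ell_{t+1}=\Pi_{\mathcal B}\Big(\ell_t-\frac{y_{t+1}\psi_t}{\overline b\,\norm{\psi_t}^2}\Big).
\end{equation}
\end{enumerate}
A \emph{phase} is a maximal run of hold steps or of rescue steps. Each rescue phase starts with $\ell_t=\lbar$, and $\Pi_{\mathcal B}$ is Euclidean projection. The alarm rules are given with their theorems.

\paragraph{The learner.}
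Let $\pi_1$ be uniform on $\mathcal B$. Put $J=4R^2\overline b^2+\sigma^2$, $\eta=b_{\min}/(3J)$, and $\varphi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Define
\begin{gather*}
\lhat_k=\int\ell\,\pi_k(d\ell),\qquad (x_k,o_k)=\frac{(\psi_{s_k},\,y_{s_k+1})}{\max\{1,\norm{\psi_{s_k}}\}},\qquad z_k(\ell)=(\lhat_k-\ell)^\top x_k,\\
G_k(\ell)=\varphi\big(\eta z_k(\ell)o_k\big)-\eta^2Jz_k(\ell)^2,\qquad Z_k=\int e^{G_k}d\pi_k,\\
\pi_{k+1}=\Big(1-\frac1T\Big)\frac{e^{G_k}\pi_k}{Z_k}+\frac{\pi_1}T .
\end{gather*}
No estimate of $b_1$ is needed.

\paragraph{Choosing the threshold and batch length.}
With $\eps,\gamma,K_0$ from Lemma~\ref{lem:contract} and $K_2$ from Proposition~\ref{prop:learn}, set
\[
M=\frac{2\sigma K_0}{1-\gamma},\qquad H=\big\lceil4K_2L/\eps^2\big\rceil .
\]
These constants depend only on $\Theta,\sigma,\overline g$, and $K_2$ does not depend on $H$. We always assume $D\ge D_0$, where $D_0$ is the constant of Lemma~\ref{lem:contract}.

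\section{FINITE-TIME ANALYSIS}

The first two results hold for every alarm rule. Put $\Delta_k=\norm{\lhat_k-\lambda_{s_k}}^2$ if $s_k<T$, and $\Delta_k=0$ otherwise.

\begin{proposition}[Learning with two moments]\label{prop:learn}
There is an event $\mathcal G$ of probability at least $1-KT^{-5}$ on which $\max_{t\le T}|w_t|\le T^3$ and $\sum_{k=i}^j\Delta_k\le K_2L$ for every interval of rounds on which $\lambda_{s_k}$ is constant.
\end{proposition}
\begin{proof}See Appendix~\ref{app:learn}.\end{proof}

Call a time $t<T$ \emph{settled} if it is not in the first batch and the plant is constant from the start of the preceding batch through $t$. At most $2C+1$ batches contain unsettled times. Passing to a nearest point of $\Lambda$ at most doubles the distance to $\lambda_t$. Hence, at a settled time,
\begin{equation}\label{eq:ref}
\norm{\lbar-\lambda_t}^2\le\frac4H\sum_{k\text{ in the preceding batch}}\Delta_k ,
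\end{equation}
which is at most $\eps^2$ on $\mathcal G$.

Call $t$ \emph{good} if it is settled, $\norm{\lbar-\lambda_t}\le\eps$, and its batch has no alarm at or before $t$. Otherwise call it \emph{bad}. This classification is $\F_t$-measurable, and the good times form an initial segment of each batch. Let $N_t$ count the batches with a bad time before $t$. Let $\En_t$ be the sum of $\norm{\psi_i}^2$ over all bad hold steps and alarm times $i<t$.

\begin{proposition}[Regret decomposition]\label{prop:decomp}
The expected regret on good steps is at most $K(C+1)L$. For every stopping time $\zeta\le T$,
\[
\E\Reg_\zeta\le K\big\{(C+1)L+H\,\E N_\zeta+\E\En_\zeta\big\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:decomp}.\end{proof}

It remains to limit the energy released under an outdated reference. Stable mismatches require no detector.

\begin{theorem}[Stable mismatches]\label{thm:stable}
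If $\rho<1$, then LHR without alarms satisfies $\E\Reg_T\le K(C+1)\log T$ on every schedule in $\mathcal S(C,D_0)$.
\end{theorem}

The \emph{energy rule} with budget $W$ raises an alarm at $t$ if $\norm{\psi_t}^2$, plus the sum of $\norm{\psi_i}^2$ over the earlier hold steps of the batch, exceeds $W$.

\begin{theorem}[Weibull-type tails]\label{thm:energy}
Suppose $\E e^{\nu|w_1|^\beta}<\infty$ for some $\nu>0$ and $\beta\in(0,2]$. Let $W$ be a sufficiently large constant times $L^{2/\beta}$. For any $\rho$, LHR with the energy rule satisfies $\E\Reg_T\le K(C+1)(\log T)^{2/\beta}$ on every schedule in $\mathcal S(C,D_0)$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:stable} and~\ref{thm:energy}]See Appendix~\ref{app:decomp}.\end{proof}

\section{DETECTION UNDER UNKNOWN HEAVY TAILS}

Under Student noise, the largest disturbance has order $T^{1/\alpha}$. An energy budget that avoids false alarms is then polynomial in $T$. We instead test the shape of an excursion.

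\paragraph{The detector and its tuning.}
Let $\rho>1$. There is a \emph{ladder of height $h$} at time $t$ if $t-h,\dots,t-1$ are hold steps and
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item $|y_{t-h+j}|\ge2L^3\rho^j$ for $1\le j\le h$;
\item $\norm{\psi_i}\le L^{2d+18}\rho^h$ for $t-h\le i\le t$;
\item some $\xi$ with $\norm\xi\le2R\overline b$ satisfies $|y_{i+1}-\xi^\top\psi_i|\le L^4$ for $t-h\le i<t$.
\end{enumerate}
The \emph{ladder rule} raises an alarm when there is a ladder of the current height
\[
h=1+\big\lfloor(\text{number of earlier alarms})/\lceil3L\rceil\big\rfloor .
\]
It also raises a \emph{time-out} alarm when the current hold phase has made at least $L^2$ steps.

Condition (L1) ignores isolated outliers, and (L3) requires the growth to be predictable. Condition (L2) caps the cost of a false alarm. False alarms can therefore be used to raise $h$ until the noise no longer imitates a ladder. The rule never uses $V$.

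\begin{theorem}[Regret under unknown tails]\label{thm:ladder}
Let $\rho>1$ and $C\le L$, and suppose the noise has a tail profile. On every schedule in $\mathcal S(C,\lceil L^4\rceil)$, with probability at least $1-1/L$, LHR with the ladder rule satisfies
\[
\Reg_T\le L^{4d+53}X_T^2 .
\]
If instead we assume only $\E|w_1|^\alpha<\infty$ for some $\alpha\ge2$, the same controller satisfies this bound with $\exp\sqrt{8L\log\rho/\alpha}$ in place of $X_T^2$. If $\rho=1$, time-outs alone give the bound with $X_T$ replaced by $1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ladder}.\end{proof}

\paragraph{Why the detector works.}
Under a frozen mismatch $A$, the $n$th output is unlikely to be much smaller than $\norm{A^n}$ (Lemma~\ref{lem:growth}). This holds even with complex or repeated poles. Up to polynomial factors, $\norm{A^n}$ grows by at most $\rho$ per step. A growing excursion must therefore pass every rung.

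\section{LOWER BOUND AND MINIMAX REGRET}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose the noise has a tail profile and $\rho\ne1$. For $1\le C\le\sqrt T$, put $N=\lfloor T/(3\lceil C/2\rceil)\rfloor$. Let $r_N=\log N$ if $\rho<1$ and $r_N=X_N^2$ if $\rho>1$. There are two plants in $\Theta$ and, for each $\delta\in(0,1)$, a constant $\kappa_\delta>0$ with the following property. For large $T$ and every controller, some schedule in $\mathcal S(C,N)$ using only these two plants satisfies
\[
\Prob(\Reg_T>\kappa_\delta Cr_N)\ge1-\delta .
\]
\end{theorem}

\paragraph{Proof sketch.}
A controller with small regret under the old plant can deviate from the old ideal input at only a few times. A deviation just after a uniformly chosen time is thus very unlikely. Until the ladder is nearly complete, the likelihood ratio is too small for the change to make that deviation likely. The controller follows the old gain almost exactly while the output grows. Appendix~\ref{app:lower} gives the proof.

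\medskip
Fix $\delta\in(0,1)$. Let $\mathfrak R_T(C)$ be the infimum of those $r$ for which some controller has $\Prob(\Reg_T>r)\le\delta$ on every schedule in $\mathcal S(C,\lceil L^4\rceil)$. The controller may know $g$ and $C$. Constants in the next theorem may depend on $\delta$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Suppose the noise has tail profile $V$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho<1$ and $1\le C\le\sqrt T$, then $\mathfrak R_T(C)=\Theta(C\log T)$.
\item If $\rho>1$, $V(x)=\nu x^\beta$ with $0<\beta\le2$, and $1\le C\le\sqrt T$, then $\mathfrak R_T(C)=\Theta(C(\log T)^{2/\beta})$.
\item If $\rho>1$ and $1\le C\le\log T$, then
\[
\kappa CX_T^2\le\mathfrak R_T(C)\le(\log T)^{4d+53}X_T^2 .
\]
In particular, if $g(x)\asymp(1+|x|)^{-\alpha-1}$ with $\alpha>2$, then
\[
\log\mathfrak R_T(C)=\sqrt{\frac{8\log\rho}{\alpha+1}\log T}+O(\log\log T).
\]
\end{enumerate}
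Parts (i) and (ii) also hold for the minimax expected regret.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{LIMITATIONS}

We assume identifiable gains and a bounded noise density, which \citet{source} do not, and we do not treat actuator limits. Theorem~\ref{thm:ladder} holds in probability, for at most $\log T$ changes separated by $(\log T)^4$ steps. Its logarithmic factors are large and have not been optimized. We do not determine the exact order at $\rho=1$. The controller knows the horizon and integrates over a $d$-dimensional ball; we make no claim about computational efficiency.

\section{CONCLUSION}

Logarithmic regret survives heavy tails when every controller mismatch is stable. When some mismatch is exponentially unstable, the price of a change is the squared height of the tallest geometric ladder that noise can imitate within the horizon. No controller avoids this price, and one controller attains it up to logarithmic factors without knowing the tail.

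\appendix
\section*{ROADMAP OF THE APPENDICES}
Appendix~\ref{app:det} proves the contraction and growth bounds, and Appendix~\ref{app:learn} analyzes the learner. Appendix~\ref{app:decomp} proves the decomposition and the bounds in expectation. Appendix~\ref{app:ladder} analyzes the ladder rule. Appendix~\ref{app:lower} proves the lower bound and the minimax theorem.

\section{CONTRACTION AND GROWTH BOUNDS}\label{app:det}

\subsection{Contracting Intervals}

For arbitrary inputs,
\begin{equation}\label{eq:general}
\psi_{t+1}=F_{\lambda_t}\psi_t+\big(e_1+f/b_1(\theta_t)\big)v_{t+1}+e_1w_{t+1}.
\end{equation}
Call $[s,t)$ \emph{contracting} if it lies within one rescue phase, or if one gain $\ell\in\Lambda$ is applied throughout and $\norm{\ell-\lambda_i}\le\eps$ for $s\le i<t$.

\begin{lemma}\label{lem:contract}
There are $\eps>0$, $\gamma\in(0,1)$, $K_0$, and $D_0$, depending only on $\Theta$, such that for $D\ge D_0$ every contracting interval satisfies
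\begin{equation}\label{eq:conv}
\norm{\psi_t}\le K_0\Big(\gamma^{t-s}\norm{\psi_s}+\sum_{i=s+1}^t\gamma^{t-i}|w_i|\Big).
\end{equation}
If $\rho<1$, we may and do take $\eps=\operatorname{diam}\Lambda$.
\end{lemma}

\begin{proof}
We have $A(\lambda(\theta),\theta)=F_{\lambda(\theta)}$. For small $\eps$, or for $\eps=\operatorname{diam}\Lambda$ when $\rho<1$, the matrices $A(\ell,\theta)$ with $\ell\in\Lambda$ and $\norm{\ell-\lambda(\theta)}\le\eps$ thus form a compact set of Schur matrices. For some $\gamma_1<1$, the norms $|x|_A=\sum_{n\ge0}\gamma_1^{-n}\norm{A^nx}$ satisfy
\[
\norm x\le|x|_A\le K\norm x,\qquad |Ax|_A\le\gamma_1|x|_A
\]
uniformly on this set. We construct $U_t\asymp\norm{\psi_t}$ and $\gamma_2<1$ such that
\begin{equation}\label{eq:U}
U_{t+1}\le\gamma_2U_t+K|w_{t+1}|\qquad\text{whenever }\theta_{t+1}=\theta_t .
\end{equation}
For a fixed gain, $U_t=|\psi_t|_{A(\ell,\theta_t)}$ works.

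For rescue, put $a=|v_{t+1}|/\norm{\psi_t}$, $\omega=|w_{t+1}|/\norm{\psi_t}$, and $\chi=\overline b/b_1(\theta_t)\in[1,K]$. Projection is nonexpansive, so \eqref{eq:rescue} gives
\[
\norm{\ell_{t+1}-\lambda_t}^2-\norm{\ell_t-\lambda_t}^2
\le\frac{(1-2\chi)v_{t+1}^2+2(1-\chi)v_{t+1}w_{t+1}+w_{t+1}^2}{\overline b^2\norm{\psi_t}^2}\le-\kappa a^2+K\omega^2 .
\]
Set $U_t=|\psi_t|_{F_{\lambda_t}}\exp(\mu\norm{\ell_t-\lambda_t}^2)$. When $\theta_{t+1}=\theta_t$, equation \eqref{eq:general} yields
\[
U_{t+1}\le U_t\big(\gamma_1+Kae^{-\mu\kappa a^2}+K\omega\big)e^{\mu K\omega^2}.
\]
Choose $\mu$ so that $\sup_{a\ge0}Kae^{-\mu\kappa a^2}\le(1-\gamma_1)/2$. Then choose $\omega_0>0$ so that the factor multiplying $U_t$ is at most some $\gamma_2<1$ for $\omega\le\omega_0$. If $\omega>\omega_0$, then $\norm{\psi_t}<|w_{t+1}|/\omega_0$, and boundedness of the gains gives $U_{t+1}\le K|w_{t+1}|$. This proves \eqref{eq:U}.

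At a change, the right side of \eqref{eq:U} is multiplied by at most a constant $K'$. Any $n$ steps contain at most $1+n/D_0$ changes. Choose $D_0$ with $\gamma:=\gamma_2K'^{1/D_0}<1$ and iterate.
\end{proof}

Put $K_1=K_0^2/(1-\gamma)^2$, so that $M^2=4K_1\sigma^2$. On a contracting interval, Young's convolution inequality gives
\[
\sum_{i=s}^t\norm{\psi_i}^2\le K_1\Big(\norm{\psi_s}^2+\sum_{i=s+1}^tw_i^2\Big).
\]
If also $\norm{\psi_i}>M$ for $s\le i<t$, the left side is at least $4K_1\sigma^2(t-s)$. Subtracting this from twice the preceding inequality gives
\begin{equation}\label{eq:path}
\sum_{i=s}^t\norm{\psi_i}^2\le2K_1\Big(\norm{\psi_s}^2+\sum_{i=s+1}^t(w_i^2-2\sigma^2)\Big).
\end{equation}
When the endpoints of such an interval are bounded stopping times, optional stopping gives
\begin{equation}\label{eq:exc}
\E\Big[\sum_{i=s}^t\norm{\psi_i}^2\Bigm|\F_s\Big]\le2K_1\norm{\psi_s}^2 .
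\end{equation}

All gains used by LHR lie in $\mathcal B$. Thus $|v_{t+1}|\le K\norm{\psi_t}$ and $\norm{\psi_{t+1}}\le K\norm{\psi_t}+|w_{t+1}|$. In particular,
\begin{equation}\label{eq:open}
\norm{\psi_t}\le K\Big(1+\sum_{t_k<i\le t}|w_i|\Big),\qquad t_k\le t\le s_k+1 .
\end{equation}
Put $\Xi_t=1+\sum_{i\le t}\gamma^{t-i}|w_i|$, so that $\E\Xi_t^2\le K$ at deterministic times. By \eqref{eq:conv} and \eqref{eq:open},
\begin{equation}\label{eq:Xi}
\norm{\psi_t}\le K\Xi_t\qquad\text{if $t=s_k+1$ or $[s_k+1,t)$ is contracting.}
\end{equation}

\subsection{Growth under a Frozen Gain}

Fix $A=A(\ell,\theta)$ with $\ell\in\Lambda$ and $\theta\in\Theta$. Its \emph{frozen continuation} from time $r$ is
\[
\widetilde\psi_0=\psi_r,\qquad\widetilde\psi_{n+1}=A\widetilde\psi_n+e_1w_{r+n+1},\qquad\widetilde y_n=e_1^\top\widetilde\psi_n .
\]
Write $\Gamma_n=\max_{0\le j\le n}\norm{A^j}$ and $m_j=e_1^\top A^je_1$. Then $\Gamma_{i+j}\le\Gamma_i\Gamma_j$.

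\begin{lemma}\label{lem:growth}
The pair $(A,e_1)$ is controllable. Uniformly in $A$, the conditional density of $\widetilde y_n$ given $\F_r$ is at most $K/\Gamma_n$ for $n\ge1$. If $\rho\ge1$, then $\Gamma_n\le K(n+1)^{d-1}\rho^n$.
\end{lemma}

\begin{proof}
Since $e_1^\top F_\ell=0$, we have $A=F_\ell+e_1e_1^\top A$. By induction,
\[
A^je_1=\sum_{i=0}^jm_iF_\ell^{j-i}e_1,\qquad m_0=1 .
\]
Uniform stability of $F_\ell$ gives $\norm{A^je_1}\le K\max_{i\le j}|m_i|$. The identity also shows that $(A,e_1)$ and $(F_\ell,e_1)$ have controllability matrices with equal determinant. By compactness, the former matrix has a uniformly bounded inverse. For $j\ge1$ it follows that
\[
\norm{A^j}\le K\max_{0\le i<d}\norm{A^{j+i}e_1}\le K\norm{A^{j-1}e_1}.
\]
Hence $\Gamma_n\le K\max_{j<n}|m_j|$. Now $\widetilde y_n=e_1^\top A^n\psi_r+\sum_{j<n}m_jw_{r+n-j}$ has conditional density at most $\overline g/\max_{j<n}|m_j|$.

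Finally, Schur triangularization gives $\norm{A^n}\le\sum_{i<d}\binom niK^i\rho^{n-i}$.
\end{proof}

\section{THE LEARNER}\label{app:learn}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Set $G_k=0$ and $Z_k=1$ for rounds with $s_k\ge T$.

\emph{Excitation.} By \eqref{eq:loop},
\[
\psi_{s_k}=F_{\lbar}^d\psi_{t_k}+\sum_{j<d}F_{\lbar}^je_1y_{s_k-j},
\]
even if the plant changes during the opening. Given $\F_{t_k}$, these $d$ outputs have joint density at most $\overline g^{\,d}$. By controllability and compactness, $\psi_{s_k}$ has conditional density at most $K$. By \eqref{eq:open}, it lies in a fixed ball with conditional probability at least $3/4$. Any sufficiently thin slab of that ball has probability at most $1/4$. Therefore, writing $z_*=z_k(\lambda_{s_k})$,
\begin{equation}\label{eq:pe}
\E[z_*^2\mid\F_{t_k}]\ge\kappa\Delta_k .
\end{equation}
Here $\lhat_k$ and $\lambda_{s_k}$ are $\F_{t_k}$-measurable, because the schedule is deterministic.

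\emph{Two supermartingales.} Given $\F_{s_k}$, the variable $o_k$ has mean $\overline o=b_1(\theta_{s_k})z_*$ and second moment at most $J$. The function $\varphi$ is $1$-Lipschitz, and $e^{\pm\varphi(x)}\le1\pm x+x^2/2$. For $z=z_k(\ell)$ we have $|\eta z\overline o|\le4\eta R^2\overline b\le1/3$. Thus
\[
\E[e^{G_k(\ell)}\mid\F_{s_k}]\le\big(1+\eta z\overline o+\tfrac12\eta^2Jz^2\big)e^{-\eta^2Jz^2}\le1+\eta z\overline o .
\]
Since $\int z_k\,d\pi_k=0$, this gives $\E[Z_k\mid\F_{s_k}]\le1$. For the true gain,
\[
\E[e^{-G_k(\lambda_{s_k})}\mid\F_{s_k}]\le\exp\big(-\eta b_{\min}z_*^2+\tfrac32\eta^2Jz_*^2\big)=e^{-\eta b_{\min}z_*^2/2}\le1-\kappa z_*^2,
\]
because $|z_*|\le2R$. By \eqref{eq:pe}, $\E[e^{\kappa_1\Delta_k-G_k(\lambda_{s_k})}\mid\F_{t_k}]\le1$ for some $\kappa_1>0$.

Let $\mathcal G$ be the event that $\max_{t\le T}|w_t|\le T^3$ and, for all $1\le i\le j\le T$,
\begin{equation}\label{eq:G}
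\sum_{k=i}^j\log Z_k\le7L,\qquad\sum_{k=i}^j\big(\kappa_1\Delta_k-G_k(\lambda_{s_k})\big)\le7L .
\end{equation}
Markov's inequality and a union bound give $\Prob(\mathcal G^c)\le KT^{-5}$.

\emph{Comparison.} Suppose $s_j<T$ and $\lambda_{s_k}=\lambda$ for $i\le k\le j$. Since $\pi_i\ge\pi_1/T$ and $(1-1/T)^T\ge1/4$, the update implies
\[
\prod_{k=i}^jZ_k\ge\frac1{4T}\int\exp\Big(\sum_{k=i}^jG_k\Big)d\pi_1 .
\]
On $\mathcal G$, each $G_k$ is $KT^3$-Lipschitz. The points of $\mathcal B$ within $T^{-4}$ of $\lambda$ have $\pi_1$-measure at least $(2RT^4)^{-d}$. Restricting the integral to these points gives $\sum_kG_k(\lambda)\le\sum_k\log Z_k+KL$. Combining this with \eqref{eq:G} proves the claim.
\end{proof}

\section{REGRET DECOMPOSITION AND EXPECTED REGRET}\label{app:decomp}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Proposition~\ref{prop:learn} and $\Delta_k\le4R^2$ give $\E\sum_k\Delta_k\le K(C+1)L$.

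Consider a round with $t_k$ good. Its good hold steps form a contracting interval. By \eqref{eq:exc} and \eqref{eq:open}, the sum of $\norm{\psi_t}^2$ over its good steps has conditional mean at most $K$ given $\F_{t_k}$. On those steps, the squared gain error is at most the $\F_{t_k}$-measurable quantity $\Delta_k+\norm{\lbar-\lambda_{t_k}}^2$. By \eqref{eq:ref}, these quantities sum to at most $5\sum_k\Delta_k$. This proves the first assertion.

Call a round with $t_k<\zeta$ \emph{exceptional} if $t_k$ is bad or a change time lies in $(t_k,s_k+1]$. This is an $\F_{t_k}$-measurable property, and there are at most $HN_\zeta+C$ such rounds. Every bad opening step belongs to one. By \eqref{eq:open}, each exceptional opening has conditional expected regret at most $K$.

Bad hold steps before $\zeta$ cost at most $K\En_\zeta$. By \eqref{eq:exc}, a rescue phase starting at $s$ has conditional expected regret at most $K\norm{\psi_s}^2$. If $s<\zeta$ is an alarm time, $\norm{\psi_s}^2$ is counted in $\En_\zeta$. Otherwise $s$ ends an exceptional opening, and \eqref{eq:open} applies. Summing proves the second assertion.
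\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Here every hold phase is contracting, and a time is bad exactly when it is unsettled. Thus $N_T\le2C+1$. By \eqref{eq:exc} and \eqref{eq:open}, each exceptional round contributes at most $K$ to $\En_T$ in conditional mean. Any other run of bad hold steps starts at a change time $\tau$ inside a hold phase. By \eqref{eq:exc} and \eqref{eq:Xi}, its expected contribution is at most $K\E\Xi_\tau^2\le K$. Hence $\E\En_T\le K(C+1)L$, and Proposition~\ref{prop:decomp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Put $w_*=\max_{t\le T}|w_t|$. Choose $B=KL^{1/\beta}$ with $\Prob(w_*>B)\le T^{-5}$. By dominated convergence, there is $\nu'>0$ with $\E[w_1^2e^{\nu'|w_1|^\beta}]\le2\sigma^2$.

Let $\mu=\nu'B^{\beta-2}$ and $\check w_t=w_t\mathbf 1\{|w_t|\le B\}$. Then $\mu\check w_t^2\le\nu'|w_t|^\beta$. The inequality $e^x\le1+xe^x$ gives $\E e^{\mu(\check w_t^2-2\sigma^2)}\le1$. The type of step $i$ is $\F_i$-measurable. Thus, outside an event of probability $KT^{-5}$, we have $w_*\le B$ and, for all $s<t\le T$,
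\begin{equation}\label{eq:noise}
\sum_{\substack{s\le i<t\\ i\text{ of the given type}}}(w_{i+1}^2-2\sigma^2)\le\frac{7L}\mu\le KL^{2/\beta},
\end{equation}
for each of the two types ``opening'' and ``hold''. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$.

Suppose that, on $\mathcal G'$, the rule is evaluated at a settled time. All earlier steps of that batch are good. Sum \eqref{eq:path} over its hold phases, including the current and possibly empty one. By \eqref{eq:open} and \eqref{eq:noise}, the tested energy is at most $K(H+L^{2/\beta})$, with $K$ independent of $W$. For a sufficiently large budget there is no alarm. Hence $N_T\le2C+1$ on $\mathcal G'$.

On every path, a batch has hold energy at most $W$. An alarm follows a hold step or an opening, so its regressor has squared norm at most $K(W+w_*^2)$. Thus $\En_T\le KN_T(W+w_*^2)$, which is at most $K(C+1)L^{2/\beta}$ on $\mathcal G'$.

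Off $\mathcal G'$, use $N_T\le T$, $\E w_*^4\le KT$, and Cauchy--Schwarz. The contribution to $H\E N_T+\E\En_T$ is $o(1)$. Proposition~\ref{prop:decomp} completes the proof.
\end{proof}

\section{DETAILED DETECTOR PROOFS}\label{app:ladder}

We prove Theorem~\ref{thm:ladder}, first for $\rho>1$ and a tail profile. We may take $C$ to be the actual number of changes. Put
\[
D=\lceil L^4\rceil,\qquad h^*=h_T+\Big\lceil\frac{5\log L}{\log\rho}\Big\rceil,\qquad B^*=L^{2d+18}\rho^{h^*}.
\]
By \eqref{eq:V}, $h^*=O(\sqrt L)$ and $B^*\le\rho L^{2d+23}X_T\le T$. Let $I_c=[\tau^{(c)},\tau^{(c)}+D)\cap[0,T)$ and $I=\bigcup_{c=0}^CI_c$. These sets are deterministic, the plant is constant on each $I_c$, and $|I|\le3L^5$. Extend the noise sequence beyond $T$ as needed.

\subsection{The Success Event}

\begin{lemma}\label{lem:events}
With probability at least $1-KL^{-2}$, the event $\mathcal G$ and the following statements hold.
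\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item Every good step $t$ has $|v_{t+1}|\le L^3$.
\item Every contracting interval $[s,t)$ with $\norm{\psi_s}\le T^4$ and $\norm{\psi_i}>M$ for $s\le i<t$ has $t-s<L^2$.
\item $\Xi_t\le L^4$ and $\Xi_{t+1}\le L^4$ for $t\in I$.
\item For $r\in I$, take $A=A(\lbar,\theta_r)$ with the reference in force at $r$. Its frozen continuation from $r$ satisfies $|\widetilde y_n|\ge L^{-9}\Gamma_n$ for $1\le n\le L^2+1$.
\item No ladder of height $h^*$ has $|v_{i+1}|\le L^3$ at all its steps $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (E1) follows from the first assertion of Proposition~\ref{prop:decomp} and Markov's inequality. Statement (E3) follows from $\E\Xi_t^2\le K$. By Lemma~\ref{lem:growth}, (E4) fails with probability at most $KL^5L^2L^{-9}$.

For (E2), fix $s$ and put $Y_s=T^4$ and $Y_{i+1}=\gamma Y_i+|w_{i+1}|$. On an interval as in (E2), inequality \eqref{eq:conv} forces $Y_i>M/K_0=2\sigma/(1-\gamma)$. Above this level, $\E[Y_{i+1}\mid\F_i]\le\frac{1+\gamma}2Y_i$. The probability of staying above it through time $s+n$ is therefore at most $KT^4(\frac{1+\gamma}2)^n$. Take $n=\lceil L^2\rceil-1$ and sum over $s$.

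For (E5), cover the ball in (L3) by a $(1/B^*)$-net with at most $(KB^*)^d$ points. Suppose (E5) fails for a ladder starting at $s$. By (L1)--(L3), some net point $\xi$ satisfies
\[
|w_{s+j}|\ge L^3\rho^j,\qquad|w_{s+j}+v_{s+j}-\xi^\top\psi_{s+j-1}|\le L^4+1\qquad(1\le j\le h^*).
\]
For fixed $s$ and $\xi$, the second condition confines $w_{s+j}$ to an $\F_{s+j-1}$-measurable interval of length $2L^4+2$. The two conditions together thus have conditional probability at most $KL^4e^{-V(\rho^j)}$. By \eqref{eq:X} and \eqref{eq:V},
\[
\sum_{j=1}^{h^*}V(\rho^j)\ge L+\sum_{j=h_T+1}^{h^*}2j\log\rho\ge L+5h^*\log L .
\]
The failure probability is consequently at most
\[
T(KB^*)^d(KL^4)^{h^*}\,T^{-1}L^{-5h^*}\le KL^{d(2d+18)}(K/L)^{h^*}\le L^{-2},
\]
since $h^*\to\infty$.
\end{proof}

The next two subsections are deterministic arguments on this event.

\subsection{Calibration of the Height}

If an alarm occurs at a settled time, all earlier steps of its batch are good, by \eqref{eq:ref}. Its hold phase starts with a regressor of norm at most $KT^3$, by \eqref{eq:open}. Thus (E2) excludes a time-out, while (E1) and (E5) exclude a ladder of height $h^*$.

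At most $2C+1<\lceil3L\rceil$ alarms occur at unsettled times. The height can therefore never pass $h^*$. It follows that there are at most $\lceil3L\rceil h^*\le L^2$ alarms, and that $N_T\le2L^2$. By (L2), every alarm at a settled time has $\norm{\psi_t}\le B^*$.

\subsection{Detection after a Change}

We prove the following statements by induction on $c$.
\begin{enumerate}[label=(\alph*)]
\item Every hold step or alarm time $t\in I_c$ has $\norm{\psi_t}\le B^*$.
\item All unsettled times in the segment starting at $\tau^{(c)}$ precede $\tau^{(c)}+D-1$.
\end{enumerate}
If $c\ge1$, statement (b) for $c-1$ shows that $\tau^{(c)}-1$ is settled.

For (a), let $t$ belong to round $k$, and put $r=\max\{\tau^{(c)},s_k+1\}$. The interval $[s_k+1,r)$ is empty or consists of settled hold steps. Thus \eqref{eq:Xi} and (E3) give $\norm{\psi_r}\le L^5$. From $r$ through $t$, the trajectory equals the frozen continuation in (E4), and $t-r\le L^2+1$. By (E3) and Lemma~\ref{lem:growth},
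\begin{equation}\label{eq:ramp}
\norm{\psi_{r+n}}\le3L^6\Gamma_n,\qquad\Gamma_n\le L^{2d-1}\rho^n\qquad(0\le n\le t-r).
\end{equation}

Let $h\le h^*$ be the height tested during this phase, and put $Y=2L^{2d+11}\rho^h$. If $\Gamma_{t-r}<Y$, then \eqref{eq:ramp} proves (a). Otherwise let $n\le t-r$ be the first index with $\Gamma_n\ge Y$. Then $\Gamma_n\le KY$, and \eqref{eq:ramp} gives $n\ge h$.

We verify that there is a ladder at $r+n$. For $0\le j<h$, (E4) and submultiplicativity give
\[
|y_{r+n-j}|\ge L^{-9}\Gamma_{n-j}\ge L^{-9}\Gamma_n/\Gamma_j\ge2L^3\rho^{h-j},
\]
which is (L1). Condition (L2) follows from \eqref{eq:ramp}, since $3L^6KY\le L^{2d+18}\rho^h$. Condition (L3) holds with $\xi=b_1(\theta_r)(\lbar-\lambda_r)$, by (E3). Therefore $r+n$ is not a hold step, so $r+n=t$. Now (L2) proves (a).

For (b), a rescue phase meeting $I_c$ starts at an alarm or at the end of an opening. All alarm regressors up to the end of $I_c$ have now been bounded by $B^*$. In either case the initial norm is at most $T^4$, so the phase lasts fewer than $L^2$ steps by (E2). Each round thus occupies at most $d+2+2L^2$ steps of $I_c$. The batch containing $\tau^{(c)}$ and its successor together occupy at most $2H(d+2+2L^2)<D-1$ steps of $I_c$. All later times before the next change are settled. This proves (b).

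\subsection{Completion of the Bound}

On the success event, bad hold steps are unsettled and hence lie in $I$. Therefore
\[
N_T\le2L^2,\qquad\En_T\le(|I|+L^2)B^{*2}\le4L^5B^{*2}.
\]
Let $\zeta$ be the first $t<T$ with $N_{t+1}>2L^2$ or $\En_{t+1}>4L^5B^{*2}$, and let $\zeta=T$ if there is none. Both quantities are $\F_t$-measurable, so $\zeta$ is a stopping time. Lemma~\ref{lem:events} gives $\Prob(\zeta<T)\le KL^{-2}$. Proposition~\ref{prop:decomp} gives
\[
\E\Reg_\zeta\le KL^5B^{*2}\le KL^{4d+51}X_T^2 .
\]
By Markov's inequality, $\Prob(\Reg_T>L^{4d+53}X_T^2)\le KL^{-2}\le1/L$.

The tail profile was used only to choose $h^*$ and prove (E5). Under the moment assumption, take $h^*=\lceil\sqrt{2L/(\alpha\log\rho)}\,\rceil$. For large $T$ we have $\Prob(|w_1|\ge L^3\rho^j)\le L^{-2}\rho^{-\alpha j}$. Hence (E5) fails with probability at most $TL^{-2}\rho^{-\alpha h^{*2}/2}\le L^{-2}$. The rest of the proof applies with $\rho^{2h^*}\le\rho^2\exp\sqrt{8L\log\rho/\alpha}$.

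If $\rho=1$, use time-outs alone and put $B^*=L^{2d+18}$. By (E2), no alarm occurs at a settled time. Statement (a) follows directly from \eqref{eq:ramp}, and the remaining steps are unchanged.\qed

\section{THE LOWER BOUND}\label{app:lower}

Choose $\theta^-,\theta^+\in\Theta$ with distinct gains $\lambda^-,\lambda^+$, and put $A=A(\lambda^-,\theta^+)$. If $\rho>1$, choose them so that $A$ has spectral radius $\rho$. Write $b^\pm=b_1(\theta^\pm)$.

Use $\overline C=\lceil C/2\rceil$ consecutive blocks of length $3N$, and note that $N\ge\sqrt T/4$. Each block starts with $\theta^-$ and changes to $\theta^+$ at an independent local time $\tau$, uniform on $\{N,\dots,2N-1\}$. The plant stays at $\theta^+$ after the last block. Every resulting schedule belongs to $\mathcal S(C,N)$.

\subsection{One Block}

Condition on the seed and the history at the start of a block, and use local time. Let $\widetilde y_i$ be the frozen continuation of $A$ from $\tau$, and put $\widetilde v_i=\widetilde y_i-w_{\tau+i}$. Write $\Prob_\psi$ for the law of this continuation started at $\psi$.

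\begin{lemma}\label{lem:inertia}
Suppose the block starts with $\norm{\psi_0}\le T^2$. There is a constant $K_3\ge1$ such that, for all integers $1\le n\le N$ and all $1\le r\le N$, $B\ge1$, and $s\ge0$, the block has regret at most $r$ with probability at most
\begin{equation}\label{eq:block}
\frac K{B^2}+\frac{K_3^nre^s}N+\sup_{\norm\psi\le B}\Prob_\psi\Big(\sum_{i=1}^nV(|\widetilde y_i|+1)>s\ \text{ or }\ \sum_{i=1}^n\widetilde v_i^2\le4r\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Prob_\tau$ be the law of the outputs for change time $\tau$, and let $\Prob_\infty$ be their law without a change. These laws agree through $y_\tau$. Put
\[
\chi_t=u_t-(\lambda^-)^\top\psi_t,\qquad Q_t=(b^-)^2\sum_{i<t}\chi_i^2 .
\]
Both are functions of the outputs through $y_t$. Block regret at most $r$ implies $Q_\tau\le r$.

\emph{The state at the change.} Under $\Prob_\infty$, we have $Q_t=\sum_{i\le t}v_i^2$. Equation \eqref{eq:general} gives
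\[
\norm{\psi_t}^2\le K\Big(\gamma^tT^4+\sum_{i\le t}\gamma^{t-i}(v_i^2+w_i^2)\Big).
\]
The sum of the left side over $t\in[N,2N)$ with $Q_t\le r$ is at most $K(1+r+\sum_{i<2N}w_i^2)$. This has mean at most $KN$. Averaging over $\tau$ yields $\Prob(Q_\tau\le r,\ \norm{\psi_\tau}>B)\le K/B^2$.

\emph{Small deviations.} After the change,
\[
\psi_{\tau+i+1}-\widetilde\psi_{i+1}=A(\psi_{\tau+i}-\widetilde\psi_i)+(b^+e_1+f)\chi_{\tau+i}.
\]
Thus $\eps_n=K^{-n}$, for a sufficiently large $K$, has the following property. If $1\le j\le n$ and $|\chi_{\tau+i}|\le\eps_n$ for $0\le i<j$, then
\begin{equation}\label{eq:close}
|y_{\tau+i}-\widetilde y_i|+b^-\eps_n\le1/n\qquad(1\le i\le j).
\end{equation}

\emph{Larger deviations.} Let $E_t=\{Q_t\le r+1,\ |\chi_t|>\eps_n\}$. Each occurrence increases $Q$ by more than $(b^-\eps_n)^2$. On every path, therefore,
\begin{equation}\label{eq:count}
\sum_t\mathbf 1_{E_t}\le1+\frac{r+1}{(b^-\eps_n)^2}.
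\end{equation}
Let $\mathcal A$ be the event that $Q_\tau\le r$, $\sum_{i\le n}V(|\widetilde y_i|+1)\le s$, and $|\chi_{\tau+j}|>\eps_n$ for some $0\le j<n$. On $\mathcal A$, take the first such $j$. Then $E_{\tau+j}$ occurs. By \eqref{eq:close}, the likelihood ratio of $\Prob_\tau$ to $\Prob_\infty$ through $y_{\tau+j}$ satisfies
\[
\prod_{i=1}^j\frac{g(w_{\tau+i})}{g(y_{\tau+i}-b^-\chi_{\tau+i-1})}\le K^n\exp\Big(\sum_{i=1}^jV(|\widetilde y_i|+1)\Big)\le K^ne^s .
\]
For each fixed $j$, the event that $E_{\tau+j}$ occurs and this ratio is at most $K^ne^s$ is determined by the outputs through $y_{\tau+j}$. Changing measure gives
\[
\Prob_\tau(\mathcal A)\le K^ne^s\sum_{j<n}\Prob_\infty(E_{\tau+j}).
\]
Averaging over $\tau$ and using \eqref{eq:count} yields $\Prob(\mathcal A)\le K_3^nre^s/N$.

Finally, suppose the block regret is at most $r$ and none of the $n$ deviations exceeds $\eps_n$. Then \eqref{eq:close} gives $(\sum_{i\le n}\widetilde v_i^2)^{1/2}\le\sqrt r+1\le2\sqrt r$. Conditioning on $\tau$ and $\psi_\tau$ bounds all remaining cases by the last term of \eqref{eq:block}.
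\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\delta'=\delta/11$ and choose $B$ so that the first term of \eqref{eq:block} is at most $\delta'$. Constants may now depend on $\delta$. We find $r\ge\kappa r_N$ for which \eqref{eq:block} is at most $5\delta'$.

\emph{The case $\rho>1$.} The Jordan form of the fixed matrix $A$ gives $\Gamma_n\asymp(n+1)^m\rho^n$ for some integer $m\ge0$. Hence $\Gamma_i\le K\rho^{i-n}\Gamma_n$ for $i\le n$. When $\norm\psi\le B$, it follows that
\[
|\widetilde y_i|+1\le K\rho^{i-n}\Gamma_n\Big(B+1+\sum_{l\ge1}\rho^{-l}|w_{\tau+l}|\Big)\qquad(1\le i\le n).
\]
With probability at least $1-\delta'$, all these bounds are at most $K_4\rho^{i-n}\Gamma_n$, where $K_4\ge1$ does not depend on $n$.

Put $h=h_N$ and fix an integer $m_0$ with $K_3\rho^{3-m_0}\le1/2$. Let $n$ be the largest integer with $K_4\Gamma_n\le\rho^{h-m_0}$. Since $\Gamma_n\ge\rho^n$ and $\Gamma_{n+1}\le K\Gamma_n$, for large $N$ we have $1\le n\le h-m_0$ and $\Gamma_n\ge\kappa X_N$. On the event just described,
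\[
\sum_{i=1}^nV(|\widetilde y_i|+1)\le s:=\sum_{j=1}^{h-m_0}V(\rho^j).
\]
By \eqref{eq:V}, $V(\rho^j)\ge h\log\rho$ for $j>h-m_0$ and large $N$. Minimality of $h_N$ then gives $s\le\log N-(m_0-1)h\log\rho$. For every $r\le X_N^2$,
\[
K_3^nre^s/N\le(K_3\rho^{3-m_0})^h\le2^{-h}\le\delta' .
\]

By Lemma~\ref{lem:growth} and Chebyshev's inequality, with probability at least $1-2\delta'$ we have $|\widetilde y_n|\ge\kappa X_N$ and $|w_{\tau+n}|\le\sigma/\sqrt{\delta'}$. Since $X_N\to\infty$, this gives $\widetilde v_n^2>4r$ when $r$ is a sufficiently small constant times $X_N^2$. Also $1\le r\le N$ for large $N$, by \eqref{eq:V}. Thus \eqref{eq:block} is at most $5\delta'$.

\emph{The case $\rho<1$.} Stability and $V(x)=O(1+x^2)$ give $\E_\psi V(|\widetilde y_i|+1)\le K$. For $s=Kn/\delta'$, the first event in \eqref{eq:block} has probability at most $\delta'$.

We have $m_j=b^+(\lambda^--\lambda^+)^\top A^{j-1}e_1$ for $j\ge1$. By controllability, one of $m_1,\dots,m_d$ is nonzero. Therefore $\widetilde v_i$ has uniformly bounded density for $i>d$. Choose $\kappa_2>0$ with $\Prob_\psi(|\widetilde v_i|\le\kappa_2)\le\delta'/2$ for these $i$. By Markov's inequality, with probability at least $1-\delta'$, at least half of the indices $d<i\le n$ have $|\widetilde v_i|>\kappa_2$.

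Take $r=\kappa_2^2n/16$ and $n=\lfloor\kappa\log N\rfloor$, with $\kappa$ small enough that $K_3^ne^s\le\sqrt N$. Again \eqref{eq:block} is at most $5\delta'$ for large $N$.

\emph{Combining the blocks.} Suppose $\Reg_T\le\overline Cr/2$ and $\max_{t\le T}|w_t|\le T$. The products of the $F_{\lambda_t}$ decay geometrically, by the dwell argument in Lemma~\ref{lem:contract}. Since $\overline Cr\le T$, equation \eqref{eq:general} gives $\norm{\psi_t}\le KT\le T^2$ throughout. At least half the blocks then have both an initial norm at most $T^2$ and regret at most $r$. Each block has this property with probability at most $5\delta'$. By Markov's inequality,
\[
\Prob(\Reg_T\le\overline Cr/2)\le10\delta'+\sigma^2/T\le\delta .
\]
This probability is an average over schedules, so the bound holds for at least one of them.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds follow from Theorems~\ref{thm:stable} and~\ref{thm:energy} with Markov's inequality, and from Theorem~\ref{thm:ladder}. For the lower bounds, apply Theorem~\ref{thm:lower} with $(1-\delta)/2$ in place of $\delta$. Its schedules are admissible because $N\ge\sqrt T/4\ge\lceil L^4\rceil$. These probability bounds also give the lower bounds in expectation.

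We have $\log N\asymp L$, which proves (i). If $V(x)=\nu x^\beta$, the geometric sum in \eqref{eq:X} gives $X_N^\beta\asymp\log N$, which proves (ii).

In (iii), $N\ge T/(4L)$. The bound $V(x)=O(1+x^2)$ gives $X_T^2\ge\kappa L$. Hence $V(\rho^{h_T-1})\ge\frac32\log L-K$ by \eqref{eq:V}, and
\[
\sum_{j\le h_T-2}V(\rho^j)<L-\tfrac32\log L+K<\log N .
\]
Thus $X_N\ge X_T/\rho$, which proves the general bounds in (iii).

For $V(x)=(\alpha+1)\log(1+x)$, the sum in \eqref{eq:X} equals $\frac12(\alpha+1)h(h+1)\log\rho+O(1)$. Therefore
\[
h_T=\sqrt{\frac{2L}{(\alpha+1)\log\rho}}+O(1),\qquad\log X_T^2=\sqrt{\frac{8L\log\rho}{\alpha+1}}+O(1).
\]
For $V(x)=\log^2(1+x)$, the sum is $\frac13h^3\log^2\rho+O(h^2)$, which gives the remaining entry of Table~\ref{tab}.\qed

\end{document}
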